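# How Much Does Corrective Frequency Control Enlarge the Feasible Region? Tight Bounds for DC Power Flow with Symmetric Margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** A frequency controller that manages congestion acts as a corrective re-dispatch, so it can absorb disturbances that linear control cannot. We determine the worst-case size of this advantage up to absolute constants. The setting is the lossless DC model, with limits symmetric about the operating point and line limits imposed in steady state. Let $\rho$ be the factor by which all margins must grow for the best linear controller to absorb every correctable disturbance. On radial networks $\rho\le 9$. The worst case is $\Theta(n^{1/4})$ over planar networks with $n$ buses, and $\Theta(\sqrt w\log(2n/w))$ over networks of treewidth at most $w$, for $2\le w\le n$. The upper bounds hold for all susceptances and margins. The lower bounds hold for suitably chosen ones, even against centralized linear controllers that know the disturbance. On each individual planar graph, the worst case is the square root of the treewidth up to a logarithmic factor.

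## I. Introduction

Wang, Liu, Low, Zhao and Mei [1] propose a saturated primal-dual controller that rebalances power over a whole network subject to capacity and line limits. They observe that it performs corrective re-dispatch automatically, and they argue that this enlarges the feasible region of economic dispatch. This is their case for abandoning the traditional hierarchy, in which a slow dispatch reserves margins for a fast linear controller. They do not quantify the enlargement. We ask how large it can be, and which property of the network determines it.

In [2], line limits are incorporated in load-side frequency control. In [3], simulations show that congestion-aware control withstands more contingencies than automatic generation control (AGC). The set of correctable disturbances is studied in [4] as the dispatchable region. In [5], [6], the real-time response is restricted to be affine so that dispatch under uncertainty becomes tractable. For abstract two-stage linear programs, square-root bounds on the loss from this restriction appear in [7], and exactness is studied in [8]. In our symmetric setting, the Kadec–Snobar theorem [9] gives a loss of $O(\sqrt n)$ regardless of topology. If line flows could be chosen freely subject to nodal balance, oblivious routing [10] would give $O(\log n)$. To our knowledge, no tight topological bounds were known for flows that obey Kirchhoff's voltage law.

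The results are as follows.

1. *Radial networks:* an area-based AGC is within a factor 9 of full corrective re-dispatch.
2. *Meshed networks:* the worst-case factor is $\Theta(n^{1/4})$ for planar networks and $\Theta(\sqrt w\log(2n/w))$ for treewidth at most $w$, where $2\le w\le n$. It is therefore $\Theta(\sqrt n)$ in general.
3. *Independent loads:* the orders $n^{1/4}$ and $\sqrt n$ are reached even when the loads range over independent intervals.
4. *A given topology:* every planar graph of treewidth $w$ admits parameters with factor $\Omega(\sqrt w)$.

Section II introduces the model. Section III defines the gap, states the theorems and explains the methods. Section IV works out an explicit network, and Section V concludes. The proofs are in the appendices.

## II. Network Model

The network is a connected graph $G=(N,E)$ with $n=|N|\ge2$ buses, incidence matrix $C$ and positive diagonal susceptance matrix $B$. Put $L=CBC^T$. We use the dynamics of [1]:

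$$
\begin{aligned}
\dot\theta&=\omega, & M\dot\omega&=P^g-P^l-p-D\omega-Cf,\\
T^g\dot P^g&=-P^g+u^g-R^{-1}\omega, & T^l\dot P^l&=-P^l+u^l .
\end{aligned}\tag{1}
$$

Here $f=BC^T\theta$ is the vector of line flows and $p$ is a constant load disturbance. The vectors $P^g,P^l$ are generation and controllable load, with commands $u^g,u^l$. The matrices $M,D,R,T^g,T^l$ are positive diagonal. All variables are measured from the dispatched operating point.

**A1:** The limits are $|P^g_j|\le\overline P^g_j$, $|P^l_j|\le\overline P^l_j$ and, in steady state, $|f_e|\le F_e$. All bounds are finite and nonnegative.

Write $g=P^g-P^l$ and $c_j=\overline P^g_j+\overline P^l_j$. Splitting $g_j$ between the two devices in proportion to their bounds is linear and loses nothing, so we work with $g$ alone.

The *components* of the network are the elements of $\mathcal I=N\sqcup E$. The *margin* $m_i$ is $c_i$ for a bus and $F_i$ for a line. We write $\mathcal N=(G,B,m)$.

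Define
$$
Y=\mathbb R^N\times\operatorname{range}(BC^T),\qquad Q(g,f)=g-Cf .
$$
A steady state of (1) at nominal frequency corresponds to a vector $x=(g,f)\in Y$ with $Qx=p$. We call $x$ a *response* to $p$. Its *overload* is
$$
\|x\|=\inf\{t\ge0:\ |x_i|\le t\,m_i\ \text{ for all } i\in\mathcal I\}\in[0,\infty].
$$

For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum, $\|\cdot\|_F$ is the Frobenius norm, and $|\cdot|$ acts entrywise. All constants in $O$, $\Omega$ and $\Theta$ are absolute.

## III. The Gap Between Linear and Corrective Control

### A. Control goals

**Definition 1.** The set of *correctable* disturbances is
$$K=\{Qx:\ x\in Y,\ \|x\|\le1\}.$$

These are the disturbances that satisfy the feasibility assumption of [1]. Outside $K$, no controller can restore frequency within the limits. The controllers of [1], [2] are designed to do so whenever their dispatch problem is feasible. On meshed networks this requires the virtual angle differences to stay in the range of $C^T$, as in the nodal form of [2]. Our theorems concern $K$ itself and do not use either convergence proof.

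**Definition 2.** A *linear rule* is a linear map $A:\mathbb R^N\to Y$ with $QA=I$. For $U\subseteq K$ put
$$
\rho(\mathcal N;U)=\min_A\ \sup_{p\in U}\|Ap\| .
$$
The *gap* of the network is $\rho(\mathcal N)=\rho(\mathcal N;K)$. The gap $\rho(G)$ of a graph is the supremum of $\rho(\mathcal N)$ over all susceptances and margins.

Only the restriction of $A$ to the span of $U$ matters, and any linear right inverse on that span extends to a rule. The minimum is attained by compactness.

**Remark 1 (Linear controllers).** Suppose a linear controller, started from rest, drives (1) to a steady state with $\omega=0$ for every $p$. That steady state is a linear rule, whatever the order or information structure of the controller.

Conversely, a controller that knows $p$ can implement any rule by cancelling the droop term and commanding the target outputs. The actuators then move monotonically to their targets, so their transient overload does not exceed the final one.

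An affine offset does not help when $U=-U$, since $x(p)$ can be replaced by $(x(p)-x(-p))/2$.

**Remark 2 (Economic dispatch).** Suppose a dispatch leaves margins $m$ that suffice for an uncertainty set $U$ under corrective control. Then margins $\rho(\mathcal N)m$ suffice under linear control. For $U=K$, no smaller multiple does.

### B. Guarantees for linear control

**Theorem 1.** *Suppose A1 holds. For all susceptances and margins:*

1. *If $G$ is a tree, then $\rho(\mathcal N)\le9$.*
2. *If $G$ is planar, then $\rho(\mathcal N)=O(n^{1/4})$.*
3. *If $G$ has treewidth at most $w$, where $1\le w\le n$, then $\rho(\mathcal N)=O(\sqrt w\log(2n/w))$.*

**Remark 3 (Asymmetric limits).** If the upward and downward margins of each component differ by a factor of at most $\kappa$, the bounds hold with an extra factor $\kappa$. To see this, apply the theorem to the smaller margins. Some such restriction is needed, because a linear rule cannot use a one-sided resource against disturbances of both signs.

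### C. Optimality of the bounds

**Theorem 2.** *There are networks satisfying A1, with all margins positive, that have the following properties.*

1. *For all $2\le w\le n$, some $n$-bus network of treewidth at most $w$ has $\rho(\mathcal N)=\Omega(\sqrt w\log(2n/w))$. For $w=2$, its cycles can be taken to be disjoint triangles.*
2. *For every $n\ge2$, some planar $n$-bus network has a box $U=\prod_j[-\delta_j,\delta_j]\subseteq K$, with $\delta_j\ge0$, such that $\rho(\mathcal N;U)=\Omega(n^{1/4})$. Without planarity, the same holds with $\Omega(\sqrt n)$.*

**Theorem 3.** *Suppose A1 holds. Every connected planar graph $G$ with $n\ge2$ buses and treewidth $w$ satisfies*
$$
\Omega(\sqrt w)\le\rho(G)\le O(\sqrt w\log(2n/w)).
$$
*The $r\times r$ lattice has $\rho(G)=\Theta(\sqrt r)$.*

### D. Design rationale

**Upper bounds.** The natural approach is to fix the response on a separator and recurse. That multiplies the losses of successive levels. We instead average weighted least-squares rules, following the minimax argument that Goranci et al. [11] use for oblivious routing. Their argument rests on a localization estimate for electrical flows, whose analogue here is false by Theorem 2. We replace it by a rank estimate: each boundary bus transmits only an angle and a power. The losses of the levels then add.

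For trees we give an explicit rule. A constant bound can also be deduced from tree embeddings of outerplanar graphs [12] and planar duality [13], so the main content of Theorem 1 is in parts 2 and 3.

**Lower bounds.** A line without margin forces two angles to agree while carrying no power. We show that such lines let a network impose any homogeneous linear system on its injections, even in the plane. The crossing device adapts the three-XOR crossover for circuits [14].

The systems we impose come from Banach space theory. One uses a sign matrix of Kashin type [15]. The other is the tensor product of a Hadamard involution, as in [16], and an alternating Haar transform, as in [17].

Theorem 1 is proved in Appendix A, and Theorems 2 and 3 in Appendix B.

## IV. Case Study

The networks of Appendix B have widely differing line margins. The following dense network has gap at least $\sqrt n/5$, although all its line margins equal 1.

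### A. System configuration

Let $k\ge4$ be a power of two. Let $H$ be the symmetric $k\times k$ Sylvester–Hadamard matrix, and put $\Phi=H/\sqrt k$, so that $\Phi^2=I$.

There are generator buses $(j,\pm)$ of capacity $\sqrt k$ and load buses $[i,\pm]$ of capacity zero, for $1\le i,j\le k$. Thus $n=4k$. Join $(j,s)$ to $[i,sH_{ij}]$ with susceptance 1. Join $[i,+]$ to $[i,-]$ with susceptance $k/2$.

### B. Corrective control

Take angles $sa_j$ at $(j,s)$ and $sb_i$ at $[i,s]$. Let the generations be $s\sqrt k\,x_j$ and the loads $s\pi_i$. The flow from $[i,+]$ to $[i,-]$ is $y_i=kb_i$. Nodal balance reads
$$
\sqrt k\,x=ka-Hb,\qquad -\pi=2kb-Ha .
$$
Eliminating $a$ gives
$$
\pi=\Phi x-\lambda y,\qquad \lambda=2-1/k. \tag{2}
$$
If $x,y\in[-1,1]^k$, each line of unit susceptance carries at most $k^{-1/2}+2/k\le1$. Hence all the corresponding loads (2) are correctable.

### C. Linear control

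Let a rule have overload at most $t$ on $K$. Average it with its mirror image under $s\mapsto-s$, which does not increase the overload. Its response to the loads above then has the form $x=A_1\pi$, $y=A_2\pi$, with $\Phi A_1-\lambda A_2=I$.

The correctable loads $-\lambda y$ give $\|A_1\|_\infty\le t/\lambda$, and the loads $\Phi x$ give $\|A_2\Phi\|_\infty\le t$. Every $k\times k$ matrix $X$ satisfies $|\operatorname{tr}(\Phi X)|\le\sqrt k\,\|X\|_\infty$. Therefore
$$
k=\operatorname{tr}(\Phi A_1)-\lambda\operatorname{tr}(\Phi A_2\Phi)\le\sqrt k\,t\,(\lambda^{-1}+\lambda)\le\tfrac52\sqrt k\,t ,
$$
and $t\ge\sqrt n/5$.

## V. Concluding Remarks

Under DC power flow with symmetric margins, the advantage of corrective over linear frequency control is bounded on radial networks. It can be logarithmic once disjoint triangles are allowed, and polynomial on planar meshes. In the latter networks, no choice of participation factors, communication or linear dynamics replaces a nonlinear controller of the kind proposed in [1].

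The lower bounds are worst-case statements and do not predict the gap of a particular grid. They do not address clipped or switched linear rules. We also leave open whether Theorem 3 extends to every nonplanar graph, up to further logarithmic factors.

## Appendix A. Proof of Theorem 1

**Lemma A.1.** *Let $\mathcal N_\varepsilon$ be $\mathcal N$ with every zero margin raised to $\varepsilon$. For $U\subseteq K$,*
$$\rho(\mathcal N;U)\le\liminf_{\varepsilon\to0}\rho(\mathcal N_\varepsilon;U).$$

*Proof.* The set $U$ remains correctable in $\mathcal N_\varepsilon$. Take rules of overload at most $t$ on $U$ along a sequence $\varepsilon\to0$. Their restrictions to the span of $U$ are bounded, because $U$ contains a basis of that span. A subsequential limit is a right inverse of $Q$ on the span, and it satisfies $|(Ap)_i|\le tm_i$ for all $p\in U$. ∎

We may therefore assume in this appendix that all margins are positive. Let
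$$
W=\{x\in Y:Qx=0\}=\{(L\theta,BC^T\theta):\theta\in\mathbb R^N\}.
$$
For a positive diagonal matrix $\Delta$, let $\Pi^\Delta$ be the orthogonal projection of $\mathbb R^{\mathcal I}$ onto $\Delta W$.

**Lemma A.2.** *Suppose $y^T|\Pi^\Delta|y\le\beta$ for every $\Delta$ and every $y\ge0$ with $\|y\|_2=1$. Then $\rho(\mathcal N)\le1+\beta$.*

*Proof.* The hypothesis is invariant under rescaling of coordinates, so assume that all margins equal 1. Let $\mathcal P$ be the convex set of all linear projections of $\mathbb R^{\mathcal I}$ onto $W$. For a probability vector $\mu$, put
$$\varphi(\mu,\Pi)=\sum_{i,j}\mu_i|\Pi_{ij}|.$$

If $\mu>0$, take $\Delta=\operatorname{diag}(\sqrt\mu)$ and $\Pi=\Delta^{-1}\Pi^\Delta\Delta\in\mathcal P$. Then
$$
\varphi(\mu,\Pi)=\sum_{i,j}\sqrt{\mu_i}\,|\Pi^\Delta_{ij}|\sqrt{\mu_j}\le\beta .
$$
For arbitrary $\mu$, mix in the uniform vector with weight $\varepsilon$ to get $\inf_\Pi\varphi(\mu,\Pi)\le\beta/(1-\varepsilon)$. Let $\varepsilon\to0$.

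The function $\varphi$ is continuous, linear in $\mu$ on a compact simplex, and convex in $\Pi$. The minimax theorem gives $\inf_{\Pi\in\mathcal P}\|\Pi\|_\infty\le\beta$.

For $\Pi\in\mathcal P$ and $x\in Y$, set $A(Qx)=x-\Pi x$. This is well defined because $I-\Pi$ vanishes on $W$. It is a rule because $\Pi x\in W$. Its overload on $K$ is at most $1+\|\Pi\|_\infty$. ∎

A bus component *touches* that bus, and a line touches its two ends. For $S\subseteq\mathcal I$, let $V(S)$ be the set of buses touched by $S$. Put $\partial S=V(S)\cap V(S^c)$.

**Lemma A.3.** *For all $\Delta$ and $S$,*
$$
\|\Pi^\Delta_{S,S}\|_F^2\le2|V(S)|,\qquad \|\Pi^\Delta_{S,S^c}\|_F^2\le2|\partial S| .
$$

*Proof.* Blocks of an orthogonal projection have spectral norm at most 1, so it suffices to bound their ranks. The coordinates in $S$ of a vector of $W$ are determined by $g$ and $\theta$ on $V(S)$. This proves the first bound.

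For the second, let $x^S$ be $x$ with its coordinates outside $S$ set to zero. On $x=(L\theta,BC^T\theta)$ impose the conditions
$$
\theta_j=0,\qquad (Qx^S)_j=0\qquad(j\in\partial S).
$$
They select a subspace of $W$ of codimension at most $2|\partial S|$. We claim that $x^S\in W$ for every $x$ in this subspace.

Let $\theta'$ equal $\theta$ on $V(S)$ and zero elsewhere. It reproduces the flows of $x$ on the lines in $S$. Each end of a line outside $S$ lies in $\partial S$ or outside $V(S)$, so $\theta'$ gives that line no flow. Hence $x^S\in Y$.

The vector $Qx^S$ vanishes on $\partial S$ by assumption. It equals $Qx=0$ on $V(S)\setminus\partial S$, and it is zero outside $V(S)$. This proves the claim.

Let $W_S$ and $W_{S^c}$ consist of the vectors of $W$ supported on $S$ and on $S^c$. By the claim, there is an orthogonal decomposition
$$
\Delta W=\Delta W_S\oplus\Delta W_{S^c}\oplus W',\qquad \dim W'\le2|\partial S| .
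$$
Only the projection onto $W'$ contributes to the off-diagonal block. ∎

**Lemma A.4.** *Let $\mathcal S_0=\{\mathcal I\},\mathcal S_1,\dots,\mathcal S_h$ be partitions of $\mathcal I$, each obtained by splitting every set of the previous one into at most four parts. Suppose $|\partial S|\le b_\ell$ on $\mathcal S_\ell$, and $|V(S)|\le\nu$ on $\mathcal S_h$. Then*
$$
\rho(\mathcal N)\le1+\sqrt{2\nu}+3\sum_{\ell=1}^h\sqrt{2b_\ell}.
$$

*Proof.* Let $y\ge0$ be a unit vector. Group the terms of $y^T|\Pi^\Delta|y$ by the first level at which their two indices are separated. Taking absolute values preserves Frobenius norms. By Lemma A.3, the pairs that are never separated contribute at most $\sqrt{2\nu}$.

An ordered pair of distinct siblings $S,S'\in\mathcal S_\ell$ contributes at most $\sqrt{2b_\ell}\,\|y_S\|_2\|y_{S'}\|_2$. Each set has at most three siblings, so level $\ell$ contributes at most $3\sqrt{2b_\ell}$. Apply Lemma A.2. ∎

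*Proof of Theorem 1, parts 2 and 3.* We use the following separator theorems. Given nonnegative weights, the vertices of a graph can be partitioned into $V_1,Z,V_2$ so that no edge joins $V_1$ to $V_2$ and each $V_i$ has at most two thirds of the weight. One can take $|Z|\le\sqrt{8r}$ for a planar graph on $r$ vertices [18], and $|Z|\le w+1$ for a graph of treewidth at most $w$ [19].

To split $S\subseteq\mathcal I$, apply this to the graph $(V(S),S\cap E)$. Let $S_1$ consist of the components of $S$ that touch $V_1$, and let $S_2=S\setminus S_1$. Then
$$
V(S_i)\subseteq V_i\cup Z,\qquad \partial S_i\subseteq(\partial S\cap V_i)\cup Z .
$$

As in [20], we balance both size and boundary. First split $S$ with unit weights on $V(S)$. Then split each part with unit weights on its own boundary. If all separators have size at most $\sigma$, each of the at most four resulting sets $S'$ satisfies
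$$
|V(S')|\le\tfrac23|V(S)|+\sigma,\qquad|\partial S'|\le\tfrac23|\partial S|+2\sigma. \tag{A.1}
$$
Iterate from $\mathcal I$, whose boundary is empty.

For treewidth at most $w$, take $\sigma=w+1$. At level $\ell$, (A.1) gives $|V(S)|\le(2/3)^\ell n+3\sigma$ and $|\partial S|\le6\sigma$. Lemma A.4 with $h=\lceil\log_{3/2}(n/w)\rceil$ proves part 3.

For planar graphs, put $n_\ell=(3/4)^\ell n$, and let $h$ be the first index with $n_h<1152$. For $\ell<h$ take $\sigma=\sqrt{8n_\ell}$, which is at most $n_\ell/12$. Since $\frac23\cdot29+2\sqrt8<29\sqrt{3/4}$, induction in (A.1) gives
$$
|V(S)|\le n_\ell,\qquad|\partial S|\le29\sqrt{n_\ell}\qquad(S\in\mathcal S_\ell,\ \ell\le h).
$$
The sum in Lemma A.4 is then geometric and is $O(n^{1/4})$. This proves part 2. ∎

*Proof of Theorem 1, part 1.* Root the tree. Let $f_v$ and $F_v$ be the flow and margin of the line from $v$ to its parent. Set both to zero at the root.

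Working up from the leaves, define
$$a_v=c_v+\sum_{u\text{ child of }v}r_u .$$
If $F_v\le a_v/2$, call the line above $v$ a *tie* and put $r_v=F_v$. Otherwise put $r_v=a_v$. Removing the ties divides the tree into *areas*.

Let $S_v$ consist of $v$ and its descendants in the same area. Let $\mathcal T_v$ be the set of ties that enter $S_v$ from below. Then
$$a_v=\sum_{j\in S_v}c_j+\sum_{u\in\mathcal T_v}F_u .$$
Nodal balance is equivalent to
$$
p(S_v)=g(S_v)+\sum_{u\in\mathcal T_v}f_u-f_v\qquad\text{for all }v, \tag{A.2}
$$
where $p(S)$ and $g(S)$ denote sums over $S$. In particular, $|p(S_v)|\le a_v+F_v$ for $p\in K$.

Define the rule area by area, starting at the root. In the area with top bus $v$, the flow $f_v$ has already been fixed. Put
$$s=\frac{p(S_v)+f_v}{a_v}.$$
Set $g_j=sc_j$ at the buses of the area and $f_u=sF_u$ on the ties in $\mathcal T_v$. On each line inside the area, set $f_u=sa_u-p(S_u)$. These values are linear in $p$ and satisfy (A.2). On a tree every flow vector comes from angles, so they define a rule.

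Let $p\in K$. By induction over the areas, $|f_v|\le3F_v$ at each top bus, and
$$|s|\le\frac{a_v+4F_v}{a_v}\le3 .$$
Thus buses and ties have overload at most 3. A line inside an area has $a_u<2F_u$, so $|f_u|\le4a_u+F_u\le9F_u$. ∎

## Appendix B. Proofs of Theorem 2 and Theorem 3

We first use zero margins, and remove them at the end by Lemma A.1. The networks below have distinguished *terminal* buses. Every other bus is *passive* (capacity zero) or *ample*. Every line is *pinned* (margin zero) or *ample*. Ample margins are large finite numbers, and unspecified susceptances equal 1.

An angle vector is *admissible* if it gives no flow on pinned lines and $L\theta$ vanishes at passive buses. The network *realizes* the subspace $\mathcal W$ formed by the terminal coordinates of $L\theta$, as $\theta$ ranges over admissible vectors.

We consider disturbances supported on the terminals, and identify $p$ and $g$ with their terminal coordinates. Two facts follow from the definition.

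- Every response of finite overload satisfies $g-p\in\mathcal W$.
- Let $U$ be bounded. Suppose each $p\in U$ has some $g$ within the terminal capacities such that $g-p\in\mathcal W$. Then $U\subseteq K$ once the ample margins are large enough, because $\theta$ can be chosen linearly in $g-p$.

**Lemma B.1.** *Consider $r$ homogeneous linear equations in $s$ variables. Let $\mathcal W$ be the projection of their solution space onto $q$ designated variables. Then a network with at most $1+s+q+2r$ buses realizes $\mathcal W$. Each of its ample lines has an ample end.*

*Proof.* Discard undesignated variables that occur in no equation. Take an ample ground bus $o$ and an ample bus $v$ for each variable. Normalize $\theta_o=0$ and write $z_v=\theta_v$.

For each designated variable, add a terminal with an ample line to $o$ and a pinned line to $v$. For admissible angles, the injection at this terminal is $z_v$.

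For an equation $\sum_va_vz_v=0$, put $a_v^\pm=\max(\pm a_v,0)$. Add two passive buses $h^+,h^-$ joined by a pinned line. Join $h^\pm$ to $v$ by an ample line of susceptance $a_v^\pm$ whenever this number is positive. Join $h^\pm$ to $o$ by an ample line of susceptance $1+\sum_va_v^\mp$. With no flow on the pinned line, balance at these two buses reads
$$
\Big(1+\sum_v|a_v|\Big)\theta_{h^\pm}=\sum_va_v^\pm z_v .
$$
The two angles agree exactly when the equation holds. ∎

**Lemma B.2.** *Suppose each ample line has an ample end, and the network is drawn with finitely many crossings, each of two lines. Adding one bus per ample line and seven per crossing gives a plane network that realizes the same subspace.*

*Proof.* Let $(a,v)$ be an ample line with $v$ ample. Insert an ample bus $v'$ on it, close to $a$. Give $(a,v')$ the old susceptance and pin $(v',v)$. This preserves the admissible angles at the old buses, and the injections at passive buses and terminals. After doing this for every ample line, only pinned lines cross.

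Pinned lines can be subdivided by ample buses. We may therefore enclose each crossing in a small disc, with ample buses $b',a,b,a'$ in this order on its boundary. The crossing lines impose $\theta_a=\theta_{a'}$ and $\theta_b=\theta_{b'}$.

Replace these two lines by the path of ample lines
$$
b'-h_1-a-h_2-b-h_3-a',
$$
where $h_1,h_2,h_3$ are passive, and add pinned lines $h_1h_2$ and $h_2h_3$. Placing the seven buses around the disc in path order gives a drawing without crossings. Each $h_i$ takes the mean angle of its two path neighbours. The new conditions are therefore
$$
\theta_{b'}+\theta_a=\theta_a+\theta_b=\theta_b+\theta_{a'},
$$
which are equivalent to the old ones. ∎

**Lemma B.3.** *For every $k\ge1$, some network with at most $36k+1$ buses has a box $U\subseteq K$ with $\rho(\mathcal N;U)\ge\sqrt k/16$. The same holds for a planar network with $O(k^2)$ buses whose graph is a minor of an $O(k)\times O(k)$ lattice.*

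*Proof.* Put $q=16k$. Let $X$ be a $k\times q$ matrix of independent random signs, with columns $X_j$. For a unit vector $y$, the variable $X_j^Ty$ has second moment 1 and fourth moment at most 3. Hölder's inequality gives $\mathbb E|X_j^Ty|\ge1/\sqrt3$.

Let $\epsilon_j$ be further independent signs. Symmetrization, followed by the contraction inequality for the 1-Lipschitz function $|\cdot|$ [21], gives
$$
\mathbb E\sup_{\|y\|_2=1}\sum_j\big(\mathbb E|X_j^Ty|-|X_j^Ty|\big)\le2\,\mathbb E\Big\|\sum_j\epsilon_jX_j\Big\|_2\le2\sqrt{qk}=8k .
$$
Since $16/\sqrt3-8>1$, we can fix $X$ with $\|X^Ty\|_1\ge k\|y\|_2$ for all $y$. Comparing support functions shows that $X[-1,1]^q$ contains the Euclidean ball of radius $k$. Hence it contains $U=[-\sqrt k,\sqrt k]^k$.

Use Lemma B.1 to realize
$$\mathcal W=\{(v,v')\in\mathbb R^q\times\mathbb R^k:\ Xv+v'=0\}.$$
Give the first $q$ terminals capacity 1. Give the last $k$ terminals capacity zero, and place the disturbance $p$ there. The condition on a response becomes $Xg=p$, so $U\subseteq K$.

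A rule of overload $t<\infty$ on $U$ gives $g=A'p$ with $XA'=I$. Each row of $A'$ has absolute sum at most $t/\sqrt k$. Thus
$$
k=\operatorname{tr}(XA')\le\sum_{i,j}|A'_{ji}|\le16\sqrt k\,t ,
$$
which proves the first assertion.

For the planar version, describe the same subspace by
$$
y_{ij}=y_{i-1,j},\qquad s_{ij}=s_{i,j-1}+X_{ij}y_{ij},\qquad v'_i=-s_{iq},
$$
for $1\le i\le k$ and $1\le j\le q$, where $y_{0j}=v_j$ and $s_{i0}=0$. Apply Lemma B.1. Put the buses of the variables and equations indexed by $(i,j)$ in cell $(i,j)$ of a $k\times q$ array of unit squares. Put those belonging to $v_j$ in cell $(1,j)$, and those belonging to $v'_i$ in cell $(i,q)$.

Give each cell its own ample ground bus, and join the grounds of adjacent cells by pinned lines. All grounds then have the same angle, so $\mathcal W$ is unchanged.

Each cell contains a bounded number of buses. Exactly two lines pass through each inner side, and we let them pass at fixed rational points. The number of cell types is bounded independently of $k$. Fix a drawing of each type and apply Lemma B.2 inside it. The result is a plane network with $O(k^2)$ buses.

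Finally, expand each bus into a small tree so that all degrees are at most 3. Redraw each cell type with axis-parallel segments and rational coordinates, keeping the points on its sides fixed. The finitely many types have a common denominator. A subdivision of the expanded graph is thus a subgraph of an $O(k)\times O(k)$ lattice, so our graph is a minor of that lattice. ∎

**Lemma B.4.** *Let $k\ge1$ be a power of two and let $d\ge1$. Some network with at most $7k2^d$ buses and treewidth at most $3k+2$ has*
$$\rho(\mathcal N)\ge\frac{d\sqrt k-2}{4}.$$
*For $k=1$, it can be chosen so that its cycles are disjoint triangles.*

*Proof.* Index the leaves of a complete binary tree by binary words of length $d$. Let the matrix $\mathsf E_\ell$ average over words with the same first $\ell$ letters, and put $\mathsf E_{-1}=0$. The differences $\mathsf E_\ell-\mathsf E_{\ell-1}$, for $0\le\ell\le d$, are mutually orthogonal projections with sum $I$.

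Let $\Phi$ be the Sylvester–Hadamard matrix of order $k$ divided by $\sqrt k$. Define
$$
\Gamma=\sum_{\ell=0}^d(-1)^\ell(\mathsf E_\ell-\mathsf E_{\ell-1}),\qquad J=\Gamma\otimes\Phi,\qquad\mathcal W=\{v:Jv=v\}.
$$
The matrix $J$ is symmetric, has order $q=k2^d$, and satisfies $J^2=I$.

*Step 1: the network.* Regard $v$ as an $\mathbb R^k$-valued function on the leaves. Let $z_u$ be its mean below node $u$, and let $|u|$ be the depth of $u$. Then $Jv=v$ is described by $(I-\Phi)z_{\rm root}=0$ together with
$$
2z_u=z_{u0}+z_{u1},\qquad\big(I+(-1)^{|u|}\Phi\big)(z_{u0}-z_{u1})=0
$$
at every inner node. Lemma B.1 realizes $\mathcal W$ with at most $7q$ buses.

For a tree decomposition, give each inner node $u$ a bag containing the ground and the buses of $z_u,z_{u0},z_{u1}$. Put each pair $h^\pm$, and each terminal, in its own pendant copy of a bag that contains its neighbours. The width is at most $3k+2$.

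For $k=1$, the equations say only that the two subtrees of each inner node of even depth have equal sums. In that case use the binary tree itself, with ample lines, an ample root, passive inner buses and terminal leaves. Add a pinned line between the children of each inner node of even depth. Each tree line carries the total injection below it, so this network realizes $\mathcal W$. Its cycles are disjoint triangles.

*Step 2: a trace identity.* Give every terminal capacity 1. Put $\Pi=(I-J)/2$ and $U=\Pi[-1,1]^q$. Since $x-\Pi x\in\mathcal W$ for every $x$, we have $U\subseteq K$.

Take a rule of overload $t<\infty$ on $U$, and let $\Psi x$ be its terminal generation in response to $\Pi x$. Then $\|\Psi\|_\infty\le t$ and $\Psi\Pi=\Psi$. Also $\Pi\Psi=\Pi$, because $\Psi x-\Pi x\in\mathcal W$. If a matrix $\Xi$ commutes with $J$, it follows that
$$
\operatorname{tr}(\Xi\Psi)=\operatorname{tr}(\Xi\Psi\Pi)=\operatorname{tr}(\Xi\Pi\Psi)=\operatorname{tr}(\Xi\Pi). \tag{B.1}
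$$

Take the entrywise sign $\Xi=\operatorname{sign}(J)=\operatorname{sign}(\Gamma)\otimes\sqrt k\,\Phi$. An entry of $\operatorname{sign}(\Gamma)$ depends only on the length of the common prefix of its two indices. Hence $\operatorname{sign}(\Gamma)$ is a linear combination of the $\mathsf E_\ell$, and $\Xi$ commutes with $J$. By (B.1),
$$
\sum_{i,j}|J_{ij}|=\operatorname{tr}(\Xi J)=\operatorname{tr}\big(\Xi(I-2\Psi)\big)\le q(1+2t). \tag{B.2}
$$

*Step 3: the row sums.* For two words whose longest common prefix has length $h<d$, the entry of $\Gamma$ is
$$
2^{1-d}\sum_{\ell=0}^h(-2)^\ell=2^{1-d}\,\frac{1-(-2)^{h+1}}3 .
$$
Its absolute value is at least $2^{h-d}$, and each row has $2^{d-h-1}$ such entries. Every row of $|\Gamma|$ therefore sums to at least $d/2$. Every row of $|J|$ sums to at least $d\sqrt k/2$, and (B.2) gives $1+2t\ge d\sqrt k/2$. ∎

**Lemma B.5.** *If $G'$ is a connected minor of $G$, then $\rho(G)\ge\rho(G')$.*

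*Proof.* Since both graphs are connected, $G'$ arises from $G$ by deleting lines that are not bridges and then contracting lines. It suffices to treat one such operation on a line $e$.

By Lemma A.1, we need only consider networks $\mathcal N'$ on $G'$ with positive margins. Flows are determined by $g-p$, so the overload of $\mathcal N'$ is a norm on the space of pairs $(g,p)$ with $\mathbf 1^T(g-p)=0$.

If $G'=G-e$, give $e$ margin 1 and let $B_e\to0$. The grounded Laplacian is nonsingular in the limit. Hence the flows converge, as linear functions of $g-p$, to those of $\mathcal N'$, and $f_e\to0$.

If $G'=G/e$ with $e=(i,j)$, identify the merged bus with $i$. Give $j$ no capacity and no disturbance. Let $F_e$ be the sum of the margins of the other lines at $j$, so that $e$ never increases the overload. Let $B_e\to\infty$. Kirchhoff's equations, written with reactances, remain uniquely solvable when $1/B_e=0$. The flows on the other lines therefore converge to those of $\mathcal N'$.

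In both cases the two overload norms eventually agree within factors $1\pm\delta$, for any $\delta>0$. A rule for the network on $G$ then restricts to a rule for $\mathcal N'$, and
$$\rho(\mathcal N')\le\frac{1+\delta}{1-\delta}\,\rho(G).$$
Let $\delta\to0$. ∎

*Proof of Theorem 2.* By Lemma A.1, raising the zero margins slightly preserves each of the bounds above up to a factor 2. Attaching pendant passive buses preserves the realized subspace, planarity and the treewidth bound. We can therefore pad any construction to exactly $n$ buses.

A path with positive margins has $\rho(\mathcal N;U)\ge1$ for the largest cube $U\subseteq K$ centred at the origin. This covers all cases in which the claimed order of growth is below an absolute constant.

Part 2 now follows from Lemma B.3, with $k=\Theta(\sqrt n)$ in the planar case and $k=\Theta(n)$ otherwise.

For part 1 with $n<64w$, the logarithmic factor is bounded. Use the first network of Lemma B.3 with $k=\lfloor(w-1)/36\rfloor$. It has at most $w$ buses and gap $\Omega(\sqrt w)$.

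For $n\ge64w$, use Lemma B.4. If $w\ge5$, choose a power of two $k$ with $w/10<k\le w/5$, so that $3k+2\le w$. If $2\le w\le4$, take $k=1$ and the network with disjoint triangles, which has treewidth 2. In both cases put
$$
d=\Big\lfloor\log_2\frac n{7k}\Big\rfloor\ge\Big\lfloor\log_2\frac n{4w}\Big\rfloor\ge4 .
$$
The gap is at least $d\sqrt k/8=\Omega(\sqrt w\log(2n/w))$. ∎

*Proof of Theorem 3.* The upper bound is Theorem 1, part 3.

By [22], a planar graph with no $r\times r$ lattice minor has treewidth at most $6r-5$. For large $w$, the graph $G$ therefore contains the planar network of Lemma B.3 as a minor, with $k=\Omega(w)$. Lemma B.5 gives $\rho(G)=\Omega(\sqrt w)$. For bounded $w$, use $\rho(G)\ge1$.

The same two lemmas give $\Omega(\sqrt r)$ for the $r\times r$ lattice, and Theorem 1, part 2, gives the matching upper bound. ∎
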